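# External Positivity of Heterogeneous Multi-Hop Linear Platoons with a Filtered Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work asks when one filter on the leader's velocity command makes a whole linear platoon externally positive, whatever its length. Starting from equilibrium, no nonnegative command can then make a vehicle reverse or a spacing fall below its standstill value. The vehicles have fixed controllers, belong to a compact set, may have delays, and may listen to several predecessors. None of them needs to be externally positive. Under regularity conditions and sign conditions on the real axis, the answer is governed by an amplification rate $\kappa(s)$, whose values on the imaginary axis describe string stability. We prove that $\kappa\le1$ on the closed right half-plane is necessary and that a strict form of this inequality is sufficient. The inequality is necessary and sufficient if an arbitrarily small lag per hop is allowed. The filter is a virtual platoon of fixed length that drives ahead of the leader. For three-gain cooperative adaptive cruise control with one predecessor and engine lags in a compact positive interval, the infimal time gap for such a filter to exist is the one for string stability. External positivity of each vehicle requires a strictly larger time gap.

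**Index Terms**—collision avoidance, external positivity, virtual platoon, heterogeneous vehicular platoon, multi-hop communication, string stability.

## I. Introduction

Cooperative adaptive cruise control (CACC) uses vehicle-to-vehicle communication to shorten the time gap at which a platoon is string stable [2]. Listening to several predecessors shortens it further [3]. String stability does not determine the sign of a spacing, so it does not exclude collisions. For linear protocols, the usual remedy is to make each predecessor-follower pair externally positive [4], [5]. Another is to replace the protocol by a nonlinear one [6]–[8].

The pairwise requirement is demanding. With typical gains, the protocol of [2] meets it through a pole-zero cancellation that any communication delay destroys. Darbha, Konduri and Pagilla [3, Sec. III-D] left open whether their protocol can meet it at the smallest string stable time gap. Pandey, Basu Roy and Baldi [1] proposed to study the platoon as a whole. They compare an adaptive heterogeneous platoon with an externally positive virtual platoon (VP), and obtain collision avoidance from a standstill distance that grows at least like $\sqrt N$ for $N$ followers. They name multi-hop communication as an open direction. This raises the question of when the actual heterogeneous platoon is itself externally positive, so that it needs no margin at all.

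The first contribution of this work is a frequency-domain criterion for that property, for fixed linear controllers and a filtered leader. Under the regularity and sign conditions of Assumption 1, the platoon must be string stable relative to every exponentially growing motion, as well as relative to constant cruising. This condition is necessary. It is sufficient in strict form, or after adding an arbitrarily small lag per hop (Theorem 1). One filter then serves all lengths and all admissible orders of the vehicles. The criterion also determines how fast the filter can decay.

The second contribution is a set of explicit thresholds. For the baseline controller of [1], [2], with uncertain engines and a small communication delay, a filter exists exactly when one family of real inequalities holds. For the multi-hop protocol of [3], suitable gains and a filter exist above the string stability bound of [3], provided the spread of the engine lags is below a sharp limit. The pairwise question of [3] has a negative answer.

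The closest mathematical results concern a single function. De Angelis [9], Bergweiler, Eremenko and Sokal [10], and Michelen and Sahasrabudhe [11] characterize polynomials whose high powers have positive or nonnegative coefficients, using the inequality $|f(z)|<f(|z|)$. We borrow their saddle-point method, which also appears in the study of traffic waves [12]. Making one function positive by a multiplier goes back to Poincaré, Fekete and Pólya; see [13] for a continuous version. Here one rational multiplier must handle infinitely many products of noncommuting matrices with delays, and also the differences that give the spacings. Our amplification rate is a relative form of the joint spectral radius, which was applied to heterogeneous strings in [14]. Lemma 3 uses an elementary case of complex cone contraction [15].

Section II contains two analytic lemmas, and Section III gives the model. Section IV introduces the VP and the amplification rate. Section V develops the estimates for the main theorem, which is proved in Section VI. Section VII treats standard protocols.

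**Notation.** We write $s=\sigma+\mathrm i\omega$. Transfer functions are real on the real axis, and $t_W(\sigma)=-W'(\sigma)/W(\sigma)$. The norm $\|\cdot\|$ is the maximum absolute row sum, $\mathbf 1$ is the vector of ones, and $\mathbf e_1$ is the first unit vector. Positive constants $c,C$ may change from line to line. They never depend on the number or order of the vehicles, or on the filter order $K$. We write $f\asymp g$ for $cg\le f\le Cg$.

## II. Preliminaries

The strictly proper transfer functions below are analytic and $O(1/|s|)$ in a right half-plane. By the Paley–Wiener theorem, they have impulse responses whose Laplace integrals converge absolutely inside that half-plane.

**Definition 1.** (External positivity [4]) A transfer function $W$ is externally positive if its impulse response $w$ is nonnegative.

Wherever the Laplace integral converges, external positivity implies
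$$|W(s)|\le W(\sigma).\tag{1}$$
The next lemma is a partial converse.

**Lemma 1.** Given $c_1,C_1>0$, there are $n_0,C_2$ with the following property. Let $W$ be analytic and $O(|s|^{-2})$ in an open right half-plane containing the real point $\sigma$, with $W(\sigma)>0$. Let $\ell>0$ and $\varphi(x)=W(\sigma+\mathrm i\ell x)/W(\sigma)$. Suppose that, for some $n\ge n_0$:

- $|\varphi(x)|\le C_1(1+x^2)^{-c_1n}$ for real $x$;
- on the complex disc $|x|\le c_1$, $\varphi$ is analytic and nonzero, and $|(\log\varphi)''|\le C_1n$.

Then $w(t_W(\sigma))>0$, and
$$|w(t)|\le C_2\,\ell\,n^{-1/2}W(\sigma)e^{\sigma t}\quad\text{for all }t.\tag{2}$$

*Proof.* Laplace inversion gives
$$w(t)=\frac{\ell}{2\pi}W(\sigma)e^{\sigma t}\int_{\mathbb R}\varphi(x)e^{\mathrm i\ell tx}\,dx,$$
and (2) follows. For $t=t_W(\sigma)$, put $\psi(x)=\log\varphi(x)+\mathrm i\ell tx$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(0)$ is real. For real $|x|\le c_1/2$, Cauchy's estimate gives $|\operatorname{Re}\psi|\le Cnx^2$ and $|\operatorname{Im}\psi|\le Cn|x|^3$. Using $\cos y\ge1-y^2/2$, we obtain
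$$\operatorname{Re}e^{\psi(x)}\ge e^{-Cnx^2}-Cn^2x^6e^{-cnx^2}.$$
This range contributes at least $cn^{-1/2}-Cn^{-3/2}$ to the integral. The remaining range contributes $O(e^{-cn})$. ∎

**Definition 2.** (Positive onset) A family of transfer functions has positive onset if there is $C_0\ge1$ such that every member $R$ is analytic for $\sigma>C_0$ and satisfies there
$$\big|b^{-1}e^{\theta s}R(s)-s^{-d}\big|\le C_0\,\sigma^{-d}|s|^{-1}.\tag{3}$$
The gain $b\in[1/C_0,C_0]$, the dead time $\theta\in[0,C_0]$ and the integer $d\in[1,C_0]$ may depend on $R$.

A strictly proper rational or retarded time-delay system satisfies (3) whenever $R(\sigma)>0$ for large $\sigma$. Definition 2 asks that this hold uniformly.

**Lemma 2.** For a family with positive onset, there is $\sigma_0\ge2$ such that every member satisfies, for $\sigma\ge\sigma_0$,
$$\sigma^{-C}\le e^{\theta\sigma}R(\sigma)\le1,\qquad \frac1{2\sigma}\le t_R(\sigma)-\theta\le\frac C\sigma.\tag{4}$$
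Moreover, $\varphi(x)=R(\sigma+\mathrm i\sigma x)/R(\sigma)$ satisfies $|\varphi(x)|\le(1+x^2)^{-1/4}$ for real $x$. On the disc $|x|\le1/4$, it is nonzero and $|(\log\varphi)''|\le C$.

*Proof.* For $z=\sigma(1+\mathrm ix)$ with $|\operatorname{Im}x|\le1/2$, (3) gives
$$b^{-1}\sigma^de^{\theta z}R(z)=(1+\mathrm ix)^{-d}+O(\sigma^{-1}|1+\mathrm ix|^{-1}).$$
Hence, on $|x|\le1/2$,
$$\log\varphi(x)=-\mathrm i\theta\sigma x-d\log(1+\mathrm ix)+\zeta(x),$$
with $\zeta$ analytic, $\zeta(0)=0$ and $\zeta=O(1/\sigma)$. These formulas and Cauchy's estimates give (4) and the last assertion.

On the real axis $\operatorname{Re}\zeta$ is even, so it is $O(x^2/\sigma)$ for $|x|\le1/4$. For real $|x|\ge1/4$, we have $|\varphi(x)|\le(1+C/\sigma)(1+x^2)^{-1/2}$. In both ranges, the bound on $|\varphi|$ follows for large $\sigma$. ∎

## III. Platoon Model

Vehicle $0$ is the leader. Vehicle $j$ has position $y_j$, velocity $v_j$, acceleration $a_j$, length $L_j$ and standstill distance $r_j>0$. Put $\bar y_j=y_j+\sum_{i=1}^j(L_i+r_i)$. As in [1], the pseudo spacing $\bar s_j=\bar y_{j-1}-\bar y_j$ is the distance to the predecessor minus $r_j$.

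Each follower has a type $p_j$ in a compact metric space $\mathcal P$. A platoon $\mathbf p=(p_1,\dots,p_N)$ is *admissible* if all pairs $(p_{j-1},p_j)$ belong to a given closed set $\mathcal E\subset\mathcal P^2$. The choice $\mathcal E=\mathcal P^2$ allows every order. We assume that arbitrarily long admissible platoons exist.

Each follower listens to at most $m$ predecessors, with closed-loop dynamics
$$\bar y_j=\sum_{l=1}^mG_{p_j,l}(s)\,\bar y_{j-l},\qquad \bar y_i:=\bar y_0\ \text{ for }i<0.\tag{5}$$
Thus the leader replaces any missing predecessor. The platoon starts from rest or from steady cruising.

Let $H_j$ and $S_j$ be the transfer functions from $v_0$ to $v_j$ and $\bar s_j$:
$$H_j=\sum_{l=1}^mG_{p_j,l}H_{j-l},\qquad S_j=\frac{H_{j-1}-H_j}{s},\tag{6}$$
with $H_j=1$ and $S_j=0$ for $j\le0$. Define
$$T_{p,l}=\sum_{k=l}^mG_{p,k},\qquad E_p=\frac{1-T_{p,1}}s,\qquad B_{q,p,l}=\frac{E_p}{E_q}T_{q,l}-T_{p,l+1},$$
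where $T_{p,m+1}=0$. Substituting $H_{j-l}=H_j+s(S_j+\dots+S_{j-l+1})$ into (6) gives
$$E_{p_j}H_j=\sum_{l=1}^mT_{p_j,l}S_{j-l+1},\qquad j\ge1.\tag{7}$$
Adding $sE_{p_j}S_j$ to both sides gives $E_{p_j}H_{j-1}=S_j+\sum_lT_{p_j,l+1}S_{j-l}$. Eliminating $H_{j-1}$ by (7), we find
$$S_1=E_{p_1},\qquad S_j=\sum_{l=1}^mB_{p_{j-1},p_j,l}\,S_{j-l},\quad j\ge2.\tag{8}$$

**Assumption 1.** There is $\bar\mu>0$ such that, for $p\in\mathcal P$ and $(q,p)\in\mathcal E$:

1. On $\sigma>-\bar\mu$, the links $G_{p,l}$ are analytic, jointly continuous in $(p,s)$, and bounded by $C/(1+|s|)$. Also $T_{p,1}(0)=1$.
2. On the real interval $(-\bar\mu,\infty)$, the functions $E_p$, $G_{p,1}$, $B_{q,p,1}$ are positive, and all $G_{p,l}$, $B_{q,p,l}$ are nonnegative.
3. The functions $G_{p,l}$, $B_{q,p,l}$ that are not identically zero have positive onset.

**Remark 1.** The conditions on $B$ follow from the others in two cases. For one vehicle type, $B_{p,p,l}=G_{p,l}$. For $m=1$, $B_{q,p,1}=(E_p/E_q)G_{q,1}$, with $E_p/E_q=1+O(1/|s|)$. In the remaining cases they limit how much neighbors may differ, and Corollary 2 shows that some limit is needed. The functions $E_p=s^{-1}+O(|s|^{-2})$ always have positive onset. Strict signs on $[0,\infty)$ extend to a slightly larger interval by compactness.

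Assumption 1 is in force through Section VI. The leader's velocity is obtained from a command $v_{in}$ as $v_0=F(s)v_{in}$. The objective is to find a filter of the following kind.

**Definition 3.** Let $F$ be rational and strictly proper, with $F(0)=1$ and all poles in $\sigma<-\mu$, where $\mu\ge0$. It is a *safe filter of rate $\mu$* if $F$, $FH_j$ and $FS_j$ are externally positive for every vehicle of every admissible platoon. If no rate is mentioned, $\mu=0$.

With a safe filter, any command $0\le v_{in}\le V$ gives $0\le v_j\le V$ and $\bar s_j\ge0$ at all times. Hence no collision occurs, however small the $r_j$ are. The impulse response of $FH_j$ has unit integral, so every $\mathcal L_p$ norm of $a_j$ is also bounded by that of $\dot v_{in}$.

## IV. Virtual Platoon and Amplification Rate

### A. Virtual Platoon

The filter will be
$$F(s)=\frac1{(1+s/\mu_1)(1+s/\nu)^K}.\tag{9}$$
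Each factor is the velocity transfer function of a virtual vehicle of [1], with time gap $1/\mu_1$ or $1/\nu$. In [1], the VP runs alongside the actual platoon for comparison. Here it runs ahead of the leader, and its length does not depend on $N$.

We also consider the *$\epsilon$-lagged platoon*, in which each signal passes through $Z(s)=1/(1+\epsilon s)$ once per hop. That is, $G_{p_j,l}$ in (5) is replaced by $Z^{\min(l,j)}G_{p_j,l}$. Its velocity and spacing transfer functions are
$$Z^jH_j\quad\text{and}\quad Z^j(S_j+\epsilon H_{j-1}),\tag{10}$$
so each steady time gap increases by exactly $\epsilon$. We take $0\le\epsilon<1/\bar\mu$, where $\epsilon=0$ gives the original platoon.

### B. Amplification Rate

Let $J$ be the $m\times m$ lower shift matrix, let $\gamma_p=(G_{p,1},\dots,G_{p,m})$, and put $M_p=J+\mathbf e_1\gamma_p$. For $\mathbf p=(p_1,\dots,p_n)$, let $M_{\mathbf p}=M_{p_n}\cdots M_{p_1}$. Then $M_{\mathbf p}\mathbf 1=(H_n,\dots,H_{n-m+1})^T$. Define
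$$\alpha_n(s)=\max_{\mathbf p}\frac{\|M_{\mathbf p}(s)\|}{\|M_{\mathbf p}(\sigma)\|},\qquad \kappa(s)=\lim_{n\to\infty}\alpha_n(s)^{1/n},\tag{11}$$
where the maximum is over admissible platoons of length $n$. Thus $\kappa$ compares the propagation of an oscillation $e^{st}$ with that of its envelope $e^{\sigma t}$.

**Remark 2.** For one vehicle type, $\kappa(s)$ is the ratio of the spectral radii of $M_p(s)$ and $M_p(\sigma)$. For $m=1$ and $\mathcal E=\mathcal P^2$, it equals $\max_p|G_{p,1}(s)|/G_{p,1}(\sigma)$. In these cases, $\kappa(\mathrm i\omega)\le1$ is the usual string stability condition [2], [3].

**Lemma 3.** Let $I\subset(-\bar\mu,\infty)$ be a compact interval containing $0$.

1. On $I$, $H_j\asymp H_{j-1}\asymp S_j\asymp\|M_{(p_1,\dots,p_j)}\|$ for $j\ge1$.
2. For $\sigma\in I$, $\alpha_{n+k}(s)\le C_I\alpha_n(s)\alpha_k(s)$. Hence the limit in (11) exists and equals $\inf_n(C_I\alpha_n(s))^{1/n}$.
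3. On a fixed complex neighborhood of $I$, $H_j$ and $S_j$ are nonzero. There, the first four derivatives of $\log H_j$ are $O(j)$, and those of $\log(S_j/H_j)$ are $O(1)$.

*Proof.* 1) By compactness, $H_j\ge cH_{j-1}$ on $I$. Hence $H_{j-l}\le CH_{j-1}$ for $1\le l\le m$, and (6) gives $H_j\le CH_{j-1}$. Likewise, (8) gives $S_j\ge cS_{j-1}\ge0$, so (7) gives $S_j\asymp H_j$. The matrices are nonnegative on $I$, so $\|M_{\mathbf p}\|=\|M_{\mathbf p}\mathbf 1\|$.

2) By part 1, $M_{\mathbf p}(\sigma)\mathbf 1\ge c\|M_{\mathbf p}(\sigma)\|\mathbf 1$ entrywise. If a platoon is cut into two parts $\mathbf p,\mathbf q$, it follows that
$$\|M_{\mathbf q}(\sigma)M_{\mathbf p}(\sigma)\|\asymp\|M_{\mathbf q}(\sigma)\|\,\|M_{\mathbf p}(\sigma)\|.\tag{12}$$
Both parts are admissible. Submultiplicativity of the norm and Fekete's lemma give the claim.

3) Let $\sigma\in I$, $|z-\sigma|\le\delta$ and $\zeta_j=H_j(z)/H_j(\sigma)$. By (6) and part 1,
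$$\zeta_j=\sum_{l=1}^m\big(\beta_{j,l}+O(\delta)\big)\zeta_{j-l},$$
where $\beta_{j,l}\ge0$, $\sum_l\beta_{j,l}=1$, and $\beta_{j,1}\ge\beta$ for a constant $\beta>0$. Put $\eta=\beta^m/2$.

Suppose that $\zeta_j\ne0$ and that $\{\zeta_{j-m+1},\dots,\zeta_j\}$ has diameter at most $\eta|\zeta_j|$. This holds for $j=0$. Up to errors $O(\delta)|\zeta_j|$, each of the next $m$ values is a convex combination of this set, with weight at least $2\eta$ on $\zeta_j$. These values therefore lie within $(\eta+C\delta)|\zeta_j|$ of $\zeta_j$, and their diameter is at most $((1-2\eta)\eta+C\delta)|\zeta_j|$. Since $(1-2\eta)\eta<(1-\eta)\eta$, the supposition passes to $j+m$ for small $\delta$.

It follows that $|H_j/H_{j-1}|\asymp1$ near $I$. The harmonic functions $\log|H_j/H_{j-1}|$ are uniformly bounded, so the derivatives of $\log(H_j/H_{j-1})$ are uniformly bounded on a smaller neighborhood. Summing gives the claim for $\log H_j$.

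Finally, $S_j/H_j=(H_{j-1}/H_j-1)/s$ is analytic and uniformly bounded near $I$; near $s=0$ this follows from the maximum principle. It is at least $c$ on $I$. By Cauchy's estimate, $|S_j/H_j|\asymp1$ on a smaller neighborhood, and the same argument applies. ∎

For the lagged platoon, put $\kappa_\epsilon(s)=\kappa(s)|Z(s)|/Z(\sigma)$, so that $\kappa_0=\kappa$. The strict condition used below is that, for each $\sigma\ge-\mu$, there is $c_\sigma>0$ with
$$\kappa_\epsilon(\sigma+\mathrm i\omega)\le1-c_\sigma\min\{\omega^2,1\}\quad\text{for all }\omega\in\mathbb R.\tag{13}$$

## V. Estimates Uniform in the Platoon Length

Fix $\nu\ge\bar\mu$ and $\epsilon$. For $j\ge1$ and $X\in\{H_j,S_j\}$, put
$$\Phi=(1+s/\nu)^{-K}Z^j,\qquad W=\Phi X,\tag{14}$$
and let $w$ be the impulse response of $W$.

Expanding (6) or (8) and omitting zero terms gives $X=\sum_\pi X_\pi$, a sum over at most $m2^j$ paths. Each $X_\pi$ is a product of between $j/m$ and $j$ factors from a family with positive onset.

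### A. Early Times

Lemma 3 is not uniform as $\sigma\to\infty$, which is the regime that governs early times. We treat this regime path by path.

**Lemma 4.** There are $\sigma_1>0$ and $K_0$ such that $w(t)\ge0$ for $t\le t_W(\sigma_1)$, for every $W$ in (14) with $K\ge K_0$.

*Proof.* Add $1/(1+s/\nu)$ to the family, and also $Z$ if $\epsilon>0$. Take $\sigma_0$ from Lemma 2. Let $\theta_\pi$ be the sum of the dead times in $X_\pi$, and let $\theta_*=\min_\pi\theta_\pi$.

For large $K$, Lemma 1 applies to $\Phi X_\pi$ at every $\sigma\ge\sigma_0$, with $\ell=\sigma$ and $n$ the number of factors. By (4), $t_{\Phi X_\pi}(\sigma)\to\theta_\pi$ as $\sigma\to\infty$. The impulse response of $\Phi X_\pi$ is therefore positive on $(\theta_\pi,t_{\Phi X_\pi}(\sigma_0)]$. It vanishes up to time $\theta_\pi$, because $e^{\theta_\pi s}\Phi X_\pi=O(|s|^{-2})$. Summing over paths and using (4), we get
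$$w(t)\ge0\quad\text{for}\quad t\le t_\Phi(\sigma_0)+\theta_*+\frac{j}{2m\sigma_0}.\tag{15}$$

For $\sigma\ge\sigma_0$, the weights $\lambda_\pi=X_\pi(\sigma)/X(\sigma)$ form a probability distribution. Comparison with a path of dead time $\theta_*$ gives $\lambda_\pi\le e^{-\sigma(\theta_\pi-\theta_*)}\sigma^{Cj}$. The entropy of this distribution is at most $\log(m2^j)$, so
$$\sigma\sum_\pi\lambda_\pi(\theta_\pi-\theta_*)\le Cj\log\sigma+\log(m2^j).$$
Together with (4), this yields
$$t_X(\sigma)=\sum_\pi\lambda_\pi t_{X_\pi}(\sigma)\le\theta_*+Cj\,\frac{\log\sigma}{\sigma}.$$
Choose $\sigma_1\ge\sigma_0$ with $C\log\sigma_1/\sigma_1\le1/(2m\sigma_0)$. Since $t_\Phi$ is decreasing, $t_W(\sigma_1)=t_\Phi(\sigma_1)+t_X(\sigma_1)$ lies in the range (15). ∎

### B. Decay Along Vertical Lines

**Lemma 5.** Let $0\le\mu<\bar\mu$, $\sigma_1>0$, and let (13) hold. There is $\mu'\in(\mu,\bar\mu)$ such that $Y=Z^jH_j$ and $Y=Z^jS_j$ satisfy, for $\sigma\in[-\mu',\sigma_1]$,
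$$(\log Y)''(\sigma)\ge cj-C,\qquad |Y(s)|\le C(1+\omega^2)^{-cj}\,Y(\sigma).\tag{16}$$

*Proof.* Apply Lemma 3 on an interval containing $[-\mu,\sigma_1]$ in its interior. For small $|\omega|$, Taylor's formula gives
$$\log\frac{|Y(s)|}{Y(\sigma)}=-\tfrac12(\log Y)''(\sigma)\,\omega^2+O(j\omega^4).\tag{17}$$

We claim that $(\log Z^jH_j)''\ge cj$ on a real neighborhood of $[-\mu,\sigma_1]$, for all large $j$. Otherwise there are platoons of lengths $j_i\to\infty$, and points converging to some $\sigma\in[-\mu,\sigma_1]$, at which this derivative is at most $o(j_i)$. The third derivative is $O(j_i)$, so the same bound holds at $\sigma$. Now (17) and part 1 of Lemma 3 give $\log\kappa_\epsilon(\sigma+\mathrm i\omega)\ge-C\omega^4$ for small $\omega$, contradicting (13).

The claim and part 3 of Lemma 3 prove the first bound in (16) for both choices of $Y$. By (17), the second bound holds for $|\omega|\le\delta$, with a small fixed $\delta$.

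For large $|\omega|$, the path expansion gives $|H_j(s)|\le m2^j(C/|\omega|)^{j/m}$. Also $H_j(\sigma)\ge c^j$ and $|Z(s)|\le Z(\sigma)$. This proves the second bound for $Z^jH_j$ when $|\omega|\ge\Omega$, with a large fixed $\Omega$.

Consider the compact set $-\mu\le\sigma\le\sigma_1$, $\delta\le|\omega|\le\Omega$. At each of its points $\kappa_\epsilon<1$, so $C_I\alpha_n(s)|Z(s)/Z(\sigma)|^n<1$ for some $n$. The function $\alpha_n$ is continuous, so this inequality holds uniformly on a neighborhood of the point. There, part 2 of Lemma 3 gives $|Z^jH_j|(s)\le Ce^{-cj}(Z^jH_j)(\sigma)$. Take a finite cover, and move $\mu'$ closer to $\mu$ if needed. This completes the proof for $Z^jH_j$.

For $Z^jS_j$ and $|\omega|\ge\delta$, use $|S_j|\le(|H_{j-1}|+|H_j|)/|\omega|$ and part 1 of Lemma 3. ∎

## VI. Collision Avoidance in the Actual Platoon

We can now prove the main result.

**Theorem 1.** Let Assumption 1 hold, and let $0\le\mu<\bar\mu$.

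1. If a safe filter of rate $\mu$ exists, then
$$\kappa(s)\le1\quad\text{for all }\sigma\ge-\mu.\tag{18}$$
2. Suppose that the strict condition (13) holds with $\epsilon=0$. Then, for every $\nu\ge\bar\mu$, there are $\mu_1>\mu$ and $K$ such that the VP (9) is a safe filter of rate $\mu$.
3. Condition (18) holds if and only if, for every $\epsilon\in(0,1/\bar\mu)$, the $\epsilon$-lagged platoon has a safe filter of rate $\mu$.

*Proof. Sufficiency.* Condition (18) implies (13) for every $\epsilon>0$. By (10), it is enough to show that (13) makes all $FZ^jH_j$ and $FZ^jS_j$ externally positive for a filter (9).

Take $\sigma_1$ from Lemma 4 and $\mu'$ from Lemma 5. Fix $\mu_1\in(\mu,\mu')$, and let $W$ be as in (14). Lemmas 3 and 5 give the hypotheses of Lemma 1, uniformly for $\sigma\in[-\mu',\sigma_1]$, with $\ell=1$ and $n=j+K$. For large $K$, we thus have $w(t_W(\sigma))>0$ throughout this interval. By continuity of $t_W$ and Lemma 4,
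$$w(t)\ge0\quad\text{for}\quad t\le t_*:=t_W(-\mu').$$

The impulse response of $FZ^jX=W/(1+s/\mu_1)$ is
$$\mu_1e^{-\mu_1t}\int_0^te^{\mu_1u}w(u)\,du.$$
It is nonnegative for $t\le t_*$. For $t>t_*$, apply (2) at $\sigma=-\mu'$:
$$\int_0^te^{\mu_1u}w(u)\,du\ge W(-\mu_1)-\frac{C\,W(-\mu')e^{-(\mu'-\mu_1)t_*}}{(\mu'-\mu_1)\sqrt K}.\tag{19}$$
By (16), $(\log W)''\ge c(j+K)-C>0$ on the interval when $K$ is large. The tangent to $\log W$ at $-\mu'$ has slope $-t_*$, so
$$W(-\mu')e^{-(\mu'-\mu_1)t_*}\le W(-\mu_1).$$
Hence (19) is positive for large $K$. None of the requirements on $K$ depends on $j$ or on the platoon.

*Necessity.* Let $F$ be a safe filter of rate $\mu$ for the platoon with lag $\epsilon\ge0$. We show that $\kappa_\epsilon\le1$ for $\sigma\ge-\mu$. This proves part 1, and letting $\epsilon\to0$ completes part 3.

Locally uniformly on an open half-plane containing $\sigma\ge-\mu$, we have
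$$|FE_{p_j}Z^jH_j|(s)\le C\,(Z^jH_j)(\sigma).\tag{20}$$
This follows from (1) for $FZ^jH_j$. For $\epsilon=0$, it also follows from (1) for the spacings alone, by (7) and Lemma 3.

Let $\mathbf p$ have length $n\ge2m$, and put $\Pi_k=M_{p_n}\cdots M_{p_{k+1}}$ for $0\le k\le m$. The entries of $\Pi_k\mathbf 1$ are the last $m$ velocity transfer functions of the admissible platoon $(p_{k+1},\dots,p_n)$, so (20) applies to them. Since $\mathbf 1-M_p\mathbf 1=sE_p\mathbf e_1$ and $J^m=0$,
$$sE_{p_k}\Pi_k\mathbf e_1=(\Pi_k-\Pi_{k-1})\mathbf 1,\qquad M_{\mathbf p}=\sum_{k=1}^m\Pi_k\mathbf e_1\gamma_{p_k}J^{k-1}.$$
Together with (12) and (20), these identities give
$$\|\Delta_{\mathbf p}Z^nM_{\mathbf p}\|(s)\le C\,(Z^nH_n)(\sigma),\qquad \Delta_{\mathbf p}=sF\prod_{k=1}^mE_{p_k}E_{p_{n+1-k}}.$$

Fix $s_*$ with real part $\sigma_*\ge-\mu$, and take platoons attaining $\alpha_n(s_*)$. Along a subsequence, their first and last $m$ types converge. Then $\Delta_{\mathbf p}$ converges locally uniformly to an analytic function that is not identically zero. For arbitrarily small $\eta$, this limit has no zero on the circle $|s-s_*|=\eta$. The maximum principle and part 3 of Lemma 3 give, for large $n$ in the subsequence,
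$$\|Z^nM_{\mathbf p}\|(s_*)\le C_\eta\,e^{C\eta n}(Z^nH_n)(\sigma_*),$$
with $C$ independent of $\eta$. Thus $\kappa_\epsilon(s_*)\le e^{C\eta}$, and we let $\eta\to0$. ∎

**Remark 3.** For $\sigma>0$, the necessity argument works with $F$ replaced by the Laplace transform of any nonzero bounded leader velocity. Suppose that $\kappa>1$ at one point of the open right half-plane. Then *every* such maneuver from rest pushes some spacing of some admissible platoon below its standstill value.

This can happen to a string stable platoon. For $m=1$, take
$$G(s)=\frac{(1+s/2)^2}{(1+s)(1+s/4)(1+s/40)}.$$
Here $|G(\mathrm i\omega)|<1$ for $\omega\ne0$. However, $(\log G)''(8)=\frac1{81}+\frac1{144}+\frac1{2304}-\frac1{50}<0$, so $\kappa(8+\mathrm i\omega)>1$ for small $\omega\ne0$.

## VII. Application to Standard Protocols

### A. Baseline CACC with Uncertain Engines

Consider the vehicles and the baseline controller of [1], without adaptation and with a communication delay $\theta$:
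$$\tau_j\dot a_j=-a_j+\Lambda_ju_j,\qquad h\dot u_j=-u_j+k_pe_j+k_d\dot e_j+u_{j-1}(t-\theta).$$
Here $e_j=\bar s_j-hv_j$ and $h,k_p>0$. All engines $\xi_j=(\tau_j,\Lambda_j)$, including the leader's, lie in a compact set $\Xi\subset(0,\infty)^2$ on which $k_d>\tau k_p$. They may appear in any order.

**Corollary 1.** There is $\theta_0>0$ such that, for each $\theta\in[0,\theta_0]$, a safe filter exists if and only if
$$h(k_p+k_d\sigma)+\sigma\left[\frac{(1+h\sigma)(1+\tau\sigma)}{\Lambda}-e^{-\theta\sigma}\frac{1+\tau'\sigma}{\Lambda'}\right]>0\tag{21}$$
for all $\sigma\ge0$ and all $(\tau,\Lambda),(\tau',\Lambda')\in\Xi$.

*Proof.* Put $k(s)=k_p+k_ds$ and $P_\xi=s^2(1+\tau s)/\Lambda$. The polynomials $k+P_\xi$ are Hurwitz. Take $m=1$ and types $p_j=(\xi_{j-1},\xi_j)$, with $\mathcal E$ requiring consecutive types to share an engine. The links are
$$G_{(\xi',\xi)}=\frac{k+e^{-\theta s}P_{\xi'}}{(1+hs)(k+P_\xi)}.$$
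Condition (21) says that $E_p>0$ on $[0,\infty)$. This is necessary, because $F$ and $FS_1=FE_{p_1}$ must be externally positive. If it holds, so does Assumption 1, by Remark 1.

Let $\Gamma_\xi=G_{(\xi,\xi)}$. Regrouping factors gives $H_n=G_{(\xi_0,\xi_n)}\prod_{i=1}^{n-1}\Gamma_{\xi_i}$. Hence $\kappa(s)\le\max_\xi|\Gamma_\xi(s)|/\Gamma_\xi(\sigma)$, and it remains to check (13) for this ratio.

Write $\Gamma_\xi=R_1+e^{-\theta s}R_2$, where the rational functions $R_1,R_2$ have positive onset and do not depend on $\theta$. Lemma 2 gives (13) for $\sigma\ge\sigma_0$, with $\sigma_0$ independent of $\theta$.

For $0\le\sigma\le\sigma_0$, the function $(1+hs)\Gamma_\xi$ is uniformly bounded. As $\theta\to0$, it tends to $1$ locally uniformly near this strip, uniformly in $\xi$. For small $\theta$, the ratio is therefore at most $1/2$ when $|\omega|$ exceeds a fixed $\Omega$. For $|\omega|\le\Omega$, the function $\log|(1+hs)\Gamma_\xi|$ is even in $\omega$ and its second derivative tends to zero. Since $\log|1+hs|-\log(1+h\sigma)\ge c\omega^2$ there, (13) follows for small $\theta$. ∎

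**Remark 4.** Condition (21) holds if $hk_d+1/\Lambda\ge1/\Lambda'$ and $(h+\tau)/\Lambda\ge\tau'/\Lambda'$. For $h=0.7$, $k_p=0.2$ and $k_d=0.7$, this covers $\Xi=[0.1,0.5]\times[0.7,1]$. With these gains, the pairwise test fails for every $\theta>0$, even for identical engines $(0.1,1)$, because the dominant poles are approximately $-0.37\pm0.29\mathrm i$.

The leader need not know its own engine. The input $u_0=sFv_{in}/(1+hs)$ only multiplies $F$ by the externally positive factor $\Lambda_0/((1+hs)(1+\tau_0s))$.

### B. Multi-Hop CACC

The protocol of [3] is
$$\tau_j\dot a_j+a_j=\sum_{l=1}^m\big[k_aa_{j-l}+k_v(v_{j-l}-v_j)+k_p(\bar y_{j-l}-\bar y_j-lhv_j)\big],$$
with $0\le mk_a<1$ and $k_p,k_v>0$. We allow any sequence of lags in $[\underline\tau,\bar\tau]\subset(0,\infty)$, and treat missing predecessors as in (5). For $m=1$, the link is
$$G_\tau=\frac{k_as^2+k_vs+k_p}{D(s)},\qquad D(s)=\tau s^3+s^2+(k_v+hk_p)s+k_p.$$
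Put $x=\omega^2$, $h_*=2\tau/(1+k_a)$, $\beta=(1-k_a^2)/\tau$ and $y=\tau x-hk_p$. Direct expansion gives $1-|G_\tau(\mathrm i\omega)|^2=xQ/|D(\mathrm i\omega)|^2$, where
$$Q=A_0+A_1x+\tau^2x^2=y^2+(\beta-2k_v)y+\beta k_p(h-h_*),\tag{22}$$
$$A_0=k_p\big(h^2k_p+2hk_v-2(1-k_a)\big),\qquad A_1=1-k_a^2-2\tau(k_v+hk_p).$$

**Corollary 2.** There are stabilizing gains $k_p,k_v$ that admit a safe filter if
$$h>\frac{4\bar\tau}{(1+m)(1+mk_a)}\quad\text{and}\quad(m-1)\bar\tau<m\underline\tau.\tag{23}$$
There are none if $(m-1)\bar\tau>m\underline\tau$. For $m=1$, there are none if $h<2\bar\tau/(1+k_a)$.

*Proof.* Every link equals $G_\tau/m$ after replacing $(k_a,k_v,k_p,h)$ by $(mk_a,mk_v,mk_p,(m+1)h/2)$. We use these rescaled parameters, in which the first condition in (23) reads $h>2\bar\tau/(1+k_a)$. With $U_\tau=\tau s^2+(1-k_a)s+hk_p$, we have $E_\tau=U_\tau/D$ and
$$B_{\tau',\tau,l}=\frac{G_\tau}m\left[(m-l+1)\frac{U_\tau}{U_{\tau'}}-(m-l)\right].$$
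On $[0,\infty)$, the ratio $U_\tau/U_{\tau'}$ is at least $\min(1,\tau/\tau')$ and tends to $\tau/\tau'$. So the second condition in (23) gives Assumption 1 for stabilizing gains.

If that inequality is strictly reversed, take $\tau_1=\bar\tau$ and $\tau_2=\underline\tau$. Then $S_2/S_1<0$ for large $\sigma$, which excludes a safe filter. If $m=1$ and $h<2\bar\tau/(1+k_a)$, then (22) is negative at $y=0$ for $\tau=\bar\tau$, so (18) fails.

Now assume (23). Choose $k_v=(1-k_a)/h$ and $k_p$ small. Then $G_\tau$ has no poles or zeros in $\sigma\ge0$, $A_0=h^2k_p^2$, and $A_1$ is bounded below by a positive constant. We have
$$|G_\tau(\mathrm i\omega)|^{-2}=1+\frac{xQ}{b_0+b_1x+b_2x^2},\qquad(b_0,b_1,b_2)=(k_p^2,\ k_v^2-2k_ak_p,\ k_a^2).$$
Its derivative in $x$ has numerator
$$A_0b_0+2A_1b_0x+(3\tau^2b_0+A_1b_1-A_0b_2)x^2+2\tau^2b_1x^3+\tau^2b_2x^4.$$
For small $k_p$, this is positive for all $x\ge0$ and all allowed $\tau$.

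The harmonic function $\partial_\omega\log|G_\tau(s)|$ is thus negative on the positive imaginary axis. It vanishes on the real axis and at infinity. By the maximum principle, it is negative in the first quadrant. By Hopf's lemma, $\partial_\omega^2\log|G_\tau|<0$ at each real $\sigma>0$. The same holds at $\sigma=0$, because $A_0>0$.

By compactness, $\vartheta(s)=\max_\tau|G_\tau(s)|/G_\tau(\sigma)$ satisfies the bound in (13) for each $\sigma\ge0$. Each entry of a product of $n$ matrices $M_p$ is a sum of products of at least $n/m-1$ links. Hence $\kappa\le\vartheta^{1/m}$, and Theorem 1 applies. ∎

The time gap in (23) is the string stability bound of [3]. The next result shows that the pairwise test cannot reach it for $m=1$, which answers the question in [3, Sec. III-D].

**Proposition 1.** For every $\tau>0$ and $k_a\in[0,1)$, there is $\eta>0$ such that no stabilizing gains $k_p,k_v>0$ make $G_\tau$ externally positive when $h\le h_*+\eta$.

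*Proof.* External positivity gives $Q\ge0$ for $x\ge0$, and hence $h\ge h_*$. Suppose that it holds along a sequence of designs with $h\to h_*$. Minimizing (22) over $y\ge0$ gives
$$2k_v-\beta\le2\sqrt{\beta k_p(h-h_*)}.\tag{24}$$

A complex pair of roots of $D$ can cancel only if $G_\tau=k_a/(\tau s+k_a)$. That forces $h=\tau/k_a>h_*$, so it eventually does not occur. An externally positive rational function has a real dominant pole, and the roots of $D$ sum to $-1/\tau$. Thus $D(-\lambda)=0$ for some $0<\lambda\le1/(3\tau)$, which gives $k_p(1-h\lambda)\le k_v\lambda$. Since $h_*\le2\tau$, we get $k_p\le Ck_v$. By (24), the gains are bounded, so we may assume that they converge.

In the limit, $k_v=\beta/2$. If the limit of $k_p$ is positive, this follows from $Q\ge0$ on both sides of $y=0$. If it is zero, it follows from (24) and $A_0/k_p\ge0$. So $f(\omega)=1-|G_\tau(\mathrm i\omega)|^2$ converges, for $\omega\ne0$, to
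$$\omega^2(\tau\omega^2-h_*k_p)^2/|D(\mathrm i\omega)|^2.$$
The denominator is nonzero because $h_*>\tau$ and $k_v>0$.

For a nonnegative impulse response $g$ of unit integral,
$$f(\omega)=\iint\big(1-\cos\omega(t-u)\big)g(t)g(u)\,dt\,du,$$
so $f(2\omega)\le4f(\omega)$. The limit violates this at $\omega^2=h_*k_p/\tau$ if $k_p>0$. If $k_p=0$, it behaves like a positive multiple of $\omega^4$ near zero and violates it there. ∎

### C. Time Gap Versus Leader Agility

Consider the classical law $hv_j(t+\theta)=\bar s_j(t)$, with link $G=1/(1+hse^{\theta s})$. It is string stable for $h\ge2\theta$, but free of oscillation only for $h\ge e\theta$ [16]. Theorem 1 gives an exact trade-off between these two constants.

**Corollary 3.** Let $2\theta\le h<e\theta$ and $0\le\mu<1/\theta$. A safe filter of rate $\mu$ exists if and only if
$$h>\theta(2-\theta\mu)e^{\theta\mu}.$$

*Proof.* Scale time so that $\theta=1$. On the real axis, $1/G\ge1-h/e>0$ and $E=he^sG>0$. With $k=he^\sigma$, expansion gives
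$$\frac{|G(s)|^{-2}-G(\sigma)^{-2}}k=(k-2-\sigma)\omega^2+(\sigma+1)(\omega^2-2+2\cos\omega)+(\omega-\sin\omega)^2+(1-\cos\omega)^2.$$
For $\sigma\ge-1$, the last three terms are nonnegative and $O(\omega^4)$.

Let $\mu_c\in[0,1)$ solve $h=(2-\mu_c)e^{\mu_c}$. For $\sigma\ge-1$, the coefficient $k-2-\sigma$ has the sign of $\sigma+\mu_c$. Hence $G$ has no poles in $\sigma\ge-\mu_c$. It has finitely many in $\sigma\ge-1$, so Assumption 1 holds with some $\bar\mu>\mu_c$.

If $\mu<\mu_c$, then (13) holds and a safe filter exists. If $\mu\ge\mu_c$, a safe filter of rate $\mu$ would also have a rate $\mu'\in(\mu_c,\min\{\bar\mu,1\})$. But $\kappa(-\mu'+\mathrm i\omega)>1$ for small $\omega\ne0$, contradicting (18). ∎

## VIII. Conclusion

This work has related external positivity of a whole heterogeneous multi-hop platoon to string stability on a half-plane. Under Assumption 1, the two are equivalent once the leader is filtered and an arbitrarily small lag per hop is allowed. The lag is unnecessary under the strict condition. A VP of fixed length then protects platoons of every length, at any positive standstill distance.

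The results concern fixed linear controllers and equilibrium initial conditions, so they do not cover the adaptive transients studied in [1]. The general borderline case without added lag is not decided, and the proof gives no numerical value for the order $K$. Computing the shortest safe VP and treating bidirectional communication remain open.
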